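# Exact Stability Thresholds for Accelerated Gradient Boosting Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's momentum has been added to the Gradient Boosting Machine (GBM) in two ways. The vanilla method (VAGBM) feeds the fitted weak learner directly into the momentum term. The Accelerated Gradient Boosting Machine (AGBM) of Lu et al. (2020) fits a second learner to a corrected residual. We determine exactly how much momentum each method tolerates at small step-sizes. Let $\cos\alpha$ be the Minimal Cosine Angle of the learners and $\gamma$ the momentum-parameter. On quadratic losses with condition number $\kappa$, the threshold of VAGBM is
$$\gamma=\frac{2}{1+3\kappa\tan^2\alpha}$$
whenever $2/\gamma$ is an integer. In particular, ordinary Nesterov momentum on least squares tolerates an angle of exactly $30^\circ$. The threshold of AGBM is $\gamma=\cos^2\alpha/(2\tan^2\alpha)$, for every $\kappa$. Below its threshold, each method converges with every class of weak learners. Above it, the method can diverge geometrically on a finite data set, from its standard initialization, although every learner is the unique best fit.

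## 1 Introduction

GBM (Friedman, 2001) builds an ensemble by repeatedly fitting a weak learner to the negative gradient of the loss. Because it resembles gradient descent, one would like to speed it up with momentum (Nesterov, 1983). Biau et al. (2019) and Fouillen et al. (2018) did so directly. Lu et al. (2020) observed that this method can diverge in experiments, and attributed the failure to fitting errors accumulating in the momentum term. They introduced a corrected residual and proved an $O(1/m^2)$ rate when $\gamma\le\Theta^4/(4+\Theta^2)$, where $\Theta=\cos\alpha$.

This leaves three questions.

1. Does the uncorrected method really fail when the step-size is small?
2. Can it be repaired simply by damping the momentum, an extension that Lu et al. suggest?
3. Does the corrected method need $\gamma$ as small as $\Theta^4$? Its experiments use $\gamma$ between $0.1$ and $1$.

Our main contribution is to answer all three **with exact constants** (Section 4). The usual account of error accumulation predicts that uncorrected momentum fails at every positive angle. This prediction is wrong for best-fit learners, because their errors at different iterations constrain one another. Comparing the two thresholds also shows what the corrected residual accomplishes: it removes the dependence on the condition number.

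**Related Literature.**

**GBM Convergence Guarantees:** Lu and Mazumder (2020) introduced the Minimal Cosine Angle. Freund et al. (2017) interpreted least-squares boosting as subgradient descent on the largest correlation between a learner and the residual. The square of that convex function is the potential in our analysis of VAGBM.

**Accelerated GBM:** The closest work is Lu et al. (2020). We know of no earlier convergence theorem for VAGBM with general best-fit learners, and of no proof that either method can diverge with such learners.

**Momentum with Inexact Gradients:** Devolder et al. (2014) showed that acceleration accumulates oracle errors. Vasin and Gasnikov (2026) rule out acceleration under constant relative error, even on quadratics. Sharma et al. (2026) study mean-square stability of momentum applied to stochastic pseudo-gradients. These error models do not impose the best-fit property. The corrected residual is a form of error feedback (Karimireddy et al., 2019).

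**Multipliers and Cycles:** Summing convexity inequalities over a window of iterates is the idea behind the multipliers of Zames and Falb (1968), brought to optimization by Lessard et al. (2016). Goujaud et al. (2023) used rotating orbits as counterexamples for the heavy-ball method. We use both ideas. The new ingredients are an exactly matching multiplier and orbit for boosting, and a way to reach that orbit from the standard initialization.

## 2 Gradient Boosting Machine

There are $n$ training examples. We identify a function with its vector of predictions in $\mathbb R^n$, and write $|\cdot|$ for the Euclidean norm. The goal is to minimize the training loss $L(f)$, whose minimum is $L^\star$. The pseudo-residual at $f$ is $-\nabla L(f)$.

The weak learners form a class $\mathcal B\subseteq\mathbb R^n$. We assume that it is closed and *scalable*, meaning invariant under multiplication by positive numbers.

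### 2.1 Best Fit Weak Learners

Given a *query* $Q\in\mathbb R^n$, the fitting procedure returns an *answer*
$$P(Q)\in\arg\min_{b\in\mathcal B}|Q-b|^2 .$$

**Definition 2.1.** The Minimal Cosine Angle (MCA) of $\mathcal B$ is $\min_{Q\ne0}\max_{0\ne b\in\mathcal B}\cos(Q,b)$. Throughout, it is at least $\Theta=\cos\alpha$, where $0<\alpha<\pi/2$.

By scalability, $P(Q)=\langle Q,u\rangle u$, where $u$ maximizes $\langle Q,u\rangle$ over the unit vectors in $\mathcal B$. Hence any answers $B=P(Q)$ and $B'=P(Q')$ satisfy
$$\text{(a) }\langle Q,B\rangle=|B|^2,\qquad \text{(b) }|B|\ge\Theta|Q|,\qquad \text{(c) }\langle Q,B'\rangle\le|B||B'|. \tag{1}$$
From (a) and (c) we obtain
$$\tfrac12|B'|^2-\tfrac12|B|^2\le\langle B',Q'-Q\rangle,\qquad \big||B'|-|B|\big|\le|Q'-Q|. \tag{2}$$

## 3 Accelerated Gradient Boosting Machines

Algorithm 1 states both methods. VAGBM with $\gamma=1$ is the vanilla method of Lu et al. (2020), and $\gamma<1$ is their suggested extension.

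> **Algorithm 1: VAGBM and AGBM**
>
> **Input.** Step-size $\eta>0$ and momentum-parameter $\gamma\in(0,1]$.
>
> **Initialization.** $f^0=h^0=0$, $e_{-1}=0$, and $\theta_m=2/(m+2)$.
>
> For $m=0,1,\dots$ do:
>
> 1. Set $g^m=(1-\theta_m)f^m+\theta_mh^m$ and $r_m=-\nabla L(g^m)$.
> 2. Set $b_m=P(r_m)$ and $f^{m+1}=g^m+\eta b_m$.
> 3. **VAGBM:** set $p_m=b_m$. **AGBM:** set $c_m=r_m+\frac{m+1}{m+2}e_{m-1}$, $p_m=P(c_m)$ and $e_m=c_m-p_m$.
> 4. Set $h^{m+1}=h^m+(\gamma\eta/\theta_m)p_m$.

In terms of the velocity $d_m=g^m-f^m$, the updates are
$$g^{m+1}=g^m+\eta b_m+d_{m+1},\qquad d_{m+1}=\frac{m\,d_m+\eta\gamma(m+2)p_m-2\eta b_m}{m+3}. \tag{3}$$
Letting $m\to\infty$ in the coefficients gives the *limit recursion*, in which $d_{m+1}=d_m+\eta\gamma p_m$ and $c_m=r_m+e_{m-1}$.

### 3.1 First Attempt: Learners as inexact gradients

Suppose we knew only (1a) and (1b). For least squares in the complex plane, these permit $b_m=kr_m$ with $k=e^{i\alpha}\cos\alpha$. The limit recursion of VAGBM then has characteristic roots $1\pm i\sqrt{\eta\gamma k}+O(\eta)$. For small $\eta$, one root lies outside the unit disc, however small $\alpha$ is.

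### 3.2 Main Setting: Learners as best fits

Property (1c) excludes this example. For VAGBM on least squares with $\gamma=1$, define the energy
$$E_m=\tfrac12|b_m|^2+\frac{|d_{m+1}|^2}{2\eta}.$$
Inequality (2) and the limit recursion give
$$E_m-E_{m-1}\le\eta\left(\tfrac12|b_m|^2-\langle b_m,b_{m-1}\rangle\right).$$
When $\eta$ is small, consecutive residuals nearly agree. The two learners then have nearly equal length, and the angle between them is at most about $2\alpha$. So the energy falls when $\cos2\alpha>1/2$, that is, when $\alpha<30^\circ$. We next make this argument precise, extend it to smaller $\gamma$, and show that it is sharp.

## 4 Stability Analysis

### 4.1 Assumptions

Fix $0<\mu\le\sigma$ and let $\kappa=\sigma/\mu$. A *weighted least-squares* loss is $L(f)=\frac12|y-f|_H^2$, where $H$ is diagonal with entries in $[\mu,\sigma]$ and $|x|_H^2=\langle x,Hx\rangle$. A *regular* loss is a twice continuously differentiable $L$ with $\mu I\preceq\nabla^2L\preceq\sigma I$.

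### 4.2 Computational Guarantees

Our first result concerns uncorrected momentum.

**Theorem 4.1.** *Consider VAGBM, and let $N\ge2$ be an integer.*

*(i) Suppose $\gamma\le2/N$ and $3\kappa\tan^2\alpha<N-1$. There is $\eta_0>0$, depending only on $\gamma,\alpha,\mu,\sigma$, with the following property. For $\eta\le\eta_0$, $L(f^m)\to L^\star$ geometrically on every weighted least-squares problem and every class with MCA at least $\Theta$.*

*(ii) Suppose $\gamma\ge2/N$ and $3\kappa\tan^2\alpha>N-1$. For every sufficiently small $\eta$, there are a weighted least-squares problem with $n\le N+11$ and a symmetric class with MCA at least $\Theta$ on which $L(f^m)\to\infty$ geometrically. Every best fit in this run is unique.*

*Proof Sketch.* For (i), we add inequality (2) over all pairs in a window of $N$ iterations, with parabolic weights. The sum compares the squared mean of the learners in the window with their variance, and the MCA controls this comparison (Appendix A).

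For (ii), we superpose a slow rotation and several fast ones. The fast frequencies come from the zeros of the polynomial with the same parabolic weights as coefficients. The resulting orbit grows while satisfying (1) (Appendix D). To reach it from $f^0=0$, we attach a small copy of it to a convergent run in which (1c) is strict (Appendix C). ∎

**Remark 4.1.** When $2/\gamma$ is an integer, the critical angle satisfies $\tan^2\alpha=(2-\gamma)/(3\gamma\kappa)$. For other $\gamma$, the theorem places it between its values at the two neighboring integers.

The next theorem treats the corrected residual.

**Theorem 4.2.** *Consider AGBM, and let*
$$\gamma^\star=\frac{\cos^2\alpha}{2\tan^2\alpha}=\frac{\Theta^4}{2(1-\Theta^2)} .$$

*(i) Suppose $\gamma<\gamma^\star$. For every regular loss and all sufficiently small $\eta$, $L(f^m)\to L^\star$ geometrically with every class of MCA at least $\Theta$. For weighted least squares, the bound on $\eta$ depends only on $\gamma,\alpha,\mu,\sigma$.*

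*(ii) Suppose $\gamma>\gamma^\star$. For every sufficiently small $\eta$, there are an unweighted least-squares problem with $n=15$ and a symmetric class with MCA at least $\Theta$ on which $L(f^m)\to\infty$ geometrically. Every best fit in this run is unique.*

*Proof Sketch.* Step 2 removes energy at rate $\eta|b_m|^2\ge\eta\Theta^2|r_m|^2$. The unfitted error adds energy at rate $\eta\gamma\langle r_m,e_m\rangle$. For a slowly moving residual, the average of $\langle r_m,e_m\rangle$ is at most $2\tan^2\alpha\,|r_m|^2$ (Appendix B). A class made of four planes attains both bounds at once (Appendix E). ∎

**Remark 4.2.** The order $\Theta^4$ in the condition of Lu et al. (2020) is therefore necessary, even for convergence. As $\Theta\to0$, their condition is within a factor of two of the threshold. No fixed $\gamma>0$ is safe for all weak learners.

Even above its threshold, vanilla momentum works for a time that grows as the step-size shrinks.

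**Theorem 4.3.** *Consider VAGBM with $\gamma=1$ on a weighted least-squares problem. If $M\ge1$ and $M+1\le1/(2\eta\sigma)$, then*
$$|P(-\nabla L(f^M))|^2\le\frac{8L(f^0)}{\eta(M+1)^2},\qquad L(f^M)\le\frac{4L(f^0)}{\eta\mu\Theta^2(M+1)^2}.$$

*Proof.* Put $x_m=-\nabla L(f^m)$, $z_m=-\nabla L(h^m)$, $X_m=|P(x_m)|$ and $A_m=\eta/\theta_m^2$. Since $r_m=(1-\theta_m)x_m+\theta_mz_m$, (1) gives
$$2\theta_m\langle z_m,b_m\rangle\ge(1+\theta_m)|b_m|^2-(1-\theta_m)X_m^2 .$$
Therefore
$$L(h^{m+1})-L(h^m)\le\tfrac12A_m\left[(1-\theta_m)X_m^2-(1+\theta_m-\eta\sigma)|b_m|^2\right].$$
By (2), $X_{m+1}\le(1+\eta\sigma)|b_m|$. For $m<M$ we have $\theta_m\ge4\eta\sigma$, so $(1+\theta_m-\eta\sigma)|b_m|^2\ge X_{m+1}^2$. Since $\theta_0=1$ and $(1-\theta_m)A_m\le A_{m-1}$, summing gives $\frac12A_{M-1}X_M^2\le L(f^0)$. This is the first bound. The second follows from $L(f^M)\le X_M^2/(2\mu\Theta^2)$. ∎

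**Remark 4.3.** The first bound does not involve $\Theta$. It accounts for the observation of Lu et al. (2020) that VAGBM starts quickly and remains stable longer at smaller step-sizes.

## 5 Numerical Values

Table 1 evaluates the two thresholds.

| $\gamma$ | VAGBM, $\kappa=1$ | VAGBM, $\kappa=100$ | AGBM, any $\kappa$ |
|---|---|---|---|
| $1$ | $30^\circ$ | $3.3^\circ$ | $31.2^\circ$ |
| $0.5$ | $45^\circ$ | $5.7^\circ$ | $38.2^\circ$ |
| $0.1$ | $68.3^\circ$ | $14.1^\circ$ | $53.2^\circ$ |

*Table 1: The critical angle $\alpha$ at small step-sizes.*

For very weak learners, the thresholds on $\gamma$ are asymptotic to $2\Theta^2/(3\kappa)$ and $\Theta^4/2$. In the worst case, an uncorrected learner passes only a fraction $\Theta^2$ of the residual to the momentum term, while correction eventually passes all of it. Measured per unit of residual, the thresholds are thus $2\Theta^4/(3\kappa)$ and $\Theta^4/2$. They differ by a factor of order $\kappa$.

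## 6 Additional Discussions

### 6.1 Step-sizes and Losses

The thresholds describe small step-sizes. We do not determine them for large steps or decide the cases of equality. Theorem 4.1(i) requires a quadratic loss. The divergence results apply to any family of losses that contains the stated quadratics.

### 6.2 Particular Learners

The divergent classes are constructed for the purpose and depend on $\eta$. They show that the MCA alone cannot support a better guarantee. A particular class, such as trees on a given data set, may tolerate more momentum. All our results concern the training loss.

## 7 Conclusion

We found the exact small-step stability thresholds of gradient boosting with corrected and uncorrected momentum. The best-fit property keeps errors from accumulating up to an explicit angle. The corrected residual makes this angle independent of the conditioning of the loss, but it still requires $\gamma=O(\Theta^4)$ for weak learners. The corresponding thresholds for decision trees remain open.

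# Appendix

A *run* is an execution of Algorithm 1 with arbitrary vectors as answers. The proofs in Appendices A and B apply to every run that satisfies (1).

## A Proof of Theorem 4.1(i)

Define
$$R_m^2=|r_m|^2+\frac{|d_m|^2}{\eta},\qquad \Phi_m=\tfrac12|b_m|^2,\qquad K_m=\frac{|d_m|_H^2}{2\eta\gamma}.$$
Constants in this section depend only on $N,\gamma,\alpha,\mu,\sigma$. It suffices to consider $m\ge\eta^{-2}$. Then (3) gives
$$r_{m+1}=r_m-H(\eta b_m+d_{m+1}),\qquad d_{m+1}=d_m+\eta\gamma b_m+O(\eta^{5/2}R_m). \tag{4}$$
In particular, $(r,d/\sqrt\eta)$ moves by $O(\sqrt\eta R_m)$ during the next $N+1$ iterations.

For $1\le l\le N$, let
$$v_l=\sum_{i=1}^l\big(1-\gamma(l-i)\big)=l-\tfrac\gamma2l(l-1)>0 .$$
Our potential is
$$V_m=\sum_{1\le i<l\le N}v_l\Big[\sum_{j=i}^{l-1}\Phi_{m+j}+(l-i)K_{m+l}\Big].$$
For small $\eta$, it lies between two positive constant multiples of $R_m^2$. The first lemma bounds its increments.

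**Lemma A.1.**
$$V_{m+1}-V_m\le\frac\eta2\Big[\sum_{l=1}^N lv_l|b_{m+l}|_H^2-\Big|\sum_{l=1}^N v_lb_{m+l}\Big|_H^2\Big]+O(\eta^2R_m^2).$$

*Proof.* Let $m<s<t\le m+N$. By (4),
$$r_t-r_s=-H\Big[(t-s)d_t+\eta\sum_{j=s}^{t-1}(1-\gamma(j-s))b_j\Big]+O(\eta^{5/2}R_m),$$
$$K_{t+1}-K_t=\langle b_t,d_t\rangle_H+\tfrac{\eta\gamma}2|b_t|_H^2+O(\eta^2R_m^2).$$
Inequality (2) gives $\Phi_t-\Phi_s\le\langle b_t,r_t-r_s\rangle$. Hence, up to $O(\eta^2R_m^2)$,
$$\Phi_t-\Phi_s+(t-s)(K_{t+1}-K_t)\le\eta\Big[\tfrac{\gamma(t-s)}2|b_t|_H^2-\sum_{j=s}^{t-1}(1-\gamma(j-s))\langle b_t,b_j\rangle_H\Big].$$
Take $s=m+i$ and $t=m+l$, multiply by $v_l$, and sum over $i<l$. The left side becomes $V_{m+1}-V_m$. Inside the bracket, the coefficient of $\langle b_{m+l},b_{m+j}\rangle_H$ becomes $-v_lv_j$ for $j<l$. The coefficient of $|b_{m+l}|_H^2$ becomes $v_l\gamma l(l-1)/4=v_l(l-v_l)/2$. ∎

Put $S=\sum_lv_l$, $\pi_l=v_l/S$, $A=S^{-2}\sum_llv_l$ and $\bar b=\sum_l\pi_lb_{m+l}$. The next lemma uses the hypothesis on the angle.

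**Lemma A.2.** *For a constant $c>0$,*
$$A\sum_l\pi_l|b_{m+l}|_H^2-|\bar b|_H^2\le-c|b_m|^2+O(\sqrt\eta R_m^2).$$

*Proof.* With $x=\gamma(N-1)<2$, direct summation gives
$$A=\frac{3\,[8N+4-(3N+2)x]}{2N(N+1)(3-x)^2}.$$
Its derivative in $x$ has the sign of $7N+2-(3N+2)x>0$. At $\gamma=2/N$ it equals $3/(N+2)$. Thus $(1-A)/A\ge(N-1)/3>\kappa\tan^2\alpha$.

Let $\delta=\max_l|r_{m+l}-r_m|=O(\sqrt\eta R_m)$. By (2), $|b_{m+l}|$ is within $\delta$ of $|b_m|$. We claim that $|\bar b|\ge\Theta(|b_m|-3\delta)$. This is trivial if $|b_m|\le3\delta$. Otherwise,
$$\Theta^{-1}|\bar b||b_m|\ge\langle\bar b,r_m\rangle\ge\sum_l\pi_l|b_{m+l}|(|b_{m+l}|-\delta)\ge|b_m|(|b_m|-3\delta).$$

The left side of the lemma equals $A\sum_l\pi_l|b_{m+l}-\bar b|_H^2-(1-A)|\bar b|_H^2$. It is therefore at most
$$A\sigma\Big(\sum_l\pi_l|b_{m+l}|^2-|\bar b|^2\Big)-(1-A)\mu|\bar b|^2\le\big[A\sigma\sin^2\alpha-(1-A)\mu\cos^2\alpha\big]|b_m|^2+O(\sqrt\eta R_m^2).$$
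The last bracket is negative. ∎

*Proof of Theorem 4.1(i).* The numbers $lv_l-AS^2\pi_l$ sum to zero. So
$$\tfrac12\sum_l(lv_l-AS^2\pi_l)|b_{m+l}|_H^2=U_m-U_{m+1},$$
where $U_m$ is a fixed linear combination of the $|b_{m+l}|_H^2$. Also, by (4) and (1a),
$$\langle r_{m+1},d_{m+1}\rangle-\langle r_m,d_m\rangle=\eta\gamma|b_m|^2-|d_m|_H^2+O(\eta^{3/2}R_m^2).$$
Let $W_m=V_m+\eta U_m+\epsilon\langle r_m,d_m\rangle$ with $\epsilon=cS^2/4$. Since $W_m=V_m+O(\sqrt\eta R_m^2)$, it is also comparable to $R_m^2$. The two lemmas give
$$W_{m+1}-W_m\le-\epsilon\big(\eta|b_m|^2+|d_m|_H^2\big)+O(\eta^{3/2}R_m^2)\le-c'\eta W_m$$
for small $\eta$ and a constant $c'>0$. Thus $r_m$ and $d_m$ vanish geometrically. Since $f^m=g^m-d_m$, so does $L(f^m)$. ∎

## B Proof of Theorem 4.2(i)

Let $\tau=\tan^2\alpha$ and $a_m=d_m+\eta\gamma\frac{m+1}{m+2}e_{m-1}$. From (3),
$$a_{m+1}=\tfrac m{m+3}a_m+\eta\gamma r_m+O\Big(\frac{\eta(|r_m|+|e_{m-1}|)}{m+1}\Big), \tag{5}$$
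$$g^{m+1}-g^m=a_{m+1}+\eta(b_m-\gamma e_m)+O\Big(\frac{\eta|e_m|}{m+1}\Big). \tag{6}$$
The energy $E_m=L(g^m)-L^\star+|a_m|^2/(2\eta\gamma)$ is comparable to $|r_m|^2+|a_m|^2/\eta$. For constants $c,C>0$ chosen below, define
$$Z_m=E_0\prod_{j<m}\Big(1-c\eta+\frac{C\sqrt\eta}{j+1}\Big).$$
For small $\eta$, we have $Z_m\le2E_0$ for all $m$, and $Z_m\to0$ geometrically. We prove by induction that $E_m\le2Z_m$.

Assume this up to index $m$. By (1), $|e_j|\le\sin\alpha\,(|r_j|+|e_{j-1}|)$. Since $Z_{j+1}\ge(1-c\eta)Z_j$, it follows for small $\eta$ that $|e_{m-1}|^2+|e_m|^2=O(Z_m)$. The iterates also stay in a fixed bounded set, on which $\nabla^2L$ is uniformly continuous.

Write $\mathrm{err}$ for any quantity bounded by
$$\Big(o(\eta)+O\Big(\frac{\sqrt\eta}{m+1}\Big)\Big)Z_m ,$$
uniformly in $m$ and in the class, with implied constant independent of $C$. For a quadratic loss, $o(\eta)$ can be replaced by $O(\eta^{3/2})$, with constants depending only on $\gamma,\alpha,\mu,\sigma$.

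The key lemma bounds the energy supplied by the unfitted error.

**Lemma B.1.** *There is a fixed linear combination $U_m$ of $|e_{m-1}|^2$ and $\langle r_m,e_{m-1}\rangle$ such that*
$$\eta\langle r_m,e_m\rangle\le2\tau\eta|r_m|^2+\eta(U_m-U_{m+1})+\mathrm{err}.$$

*Proof.* Write $\simeq$ for equality up to such a difference and a term $\mathrm{err}/\eta$. Abbreviate $r=r_m$, $p=p_m$, $e=e_m$, $e'=e_{m-1}$ and $X=\langle r,e\rangle$.

Since $r_{m+1}-r_m=O(\sqrt{\eta Z_m})$, we have $\langle r,e'\rangle\simeq X$. Also $|e'|^2\simeq|e|^2$. The vectors $p$ and $e$ are orthogonal, and $p+e=r+e'+O(\sqrt{Z_m}/(m+1))$. Consequently,
$$|p|^2\simeq|r|^2+2X,\qquad\langle r,p\rangle\simeq|r|^2,\qquad|e-e'|^2\simeq|r-p|^2\simeq2X .$$
Let $\bar e=(e+e')/2$. By (1), and because $|\bar e-2\tau r|^2\ge0$,
$$\tau|p|^2\ge|e|^2\simeq|\bar e|^2+\tfrac14|e-e'|^2\ge4\tau\langle r,\bar e\rangle-4\tau^2|r|^2+\tfrac14|e-e'|^2 .$$
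The left end is $\simeq\tau|r|^2+2\tau X$, and the right end is $\simeq(4\tau+\frac12)X-4\tau^2|r|^2$. Rearranging and dividing by $2\tau+\frac12$ proves the claim. ∎

*Proof of Theorem 4.2(i).* Let $H=\nabla^2L(g^m)$. Taylor expansion with (5) and (6) gives
$$\begin{aligned}
L(g^{m+1})-L(g^m)&=-\langle r_m,a_{m+1}\rangle-\eta|b_m|^2+\eta\gamma\langle r_m,e_m\rangle+\tfrac12|a_{m+1}|_H^2+\mathrm{err},\\
\frac{|a_{m+1}|^2-|a_m|^2}{2\eta\gamma}&\le\langle r_m,a_{m+1}\rangle-\tfrac{\eta\gamma}2|r_m|^2+\mathrm{err},\\
\langle r_{m+1},a_{m+1}\rangle-\langle r_m,a_m\rangle&=\eta\gamma|r_m|^2-|a_{m+1}|_H^2+\mathrm{err}.
\end{aligned}$$
The second line uses $|a_m|\ge|\frac m{m+3}a_m|$.

Since $\gamma<\gamma^\star$, we may choose $0<\epsilon<\Theta^2-2\gamma\tau$. Set
$$W_m=E_m+(\tfrac12+\epsilon)\langle r_m,a_m\rangle+\eta\gamma U_m .$$
Then $W_0=Z_0$, and both $W_m-E_m$ and $W_{m+1}-E_{m+1}$ are $O(\sqrt\eta Z_m)$. Using Lemma B.1 and $|a_{m+1}|^2=|a_m|^2+\mathrm{err}$, we obtain
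$$W_{m+1}-W_m\le-\eta(\Theta^2-2\gamma\tau-\epsilon\gamma)|r_m|^2-\epsilon\mu|a_m|^2+\mathrm{err}\le-2c\eta W_m+\mathrm{err}$$
for a constant $c>0$.

Choose $C$ larger than the implied constant in $\mathrm{err}$, and then take $\eta$ small. Now $W_m\le Z_m$ implies $W_{m+1}\le Z_{m+1}$ and $E_{m+1}\le2Z_{m+1}$. This closes the induction on both inequalities. Thus $r_m$, $a_m$, $e_m$ and $d_m$ vanish geometrically, and so does $L(f^m)-L^\star$. ∎

## C From a Growing Solution to a Divergent Run

Both divergence results use the construction in this section. A *seed* is a solution of the algorithm's recursion for $m\ge m_0$, on a weighted least-squares problem, that starts from an arbitrary state and has three properties:

- every answer is a best fit from a fixed closed, symmetric, scalable class $\mathcal B'$;
- the cosines between queries and their answers have lower limit greater than $\Theta$;
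- the norms of the answers grow at least geometrically.

We will find seeds in the limit recursion first. The following form of the discrete Levinson theorem (see Benzaid and Lutz, 1987) transfers them to the true recursion.

**Lemma C.1.** *Let $\mathsf M(s)$ be a matrix function analytic at $0$, and let $\mathsf M(0)v=\zeta v$ with $\zeta\ne0$ and $v\ne0$. Suppose all eigenvalues of $\mathsf M(0)$ of modulus $|\zeta|$ are simple. Then, for large $m$, the recursion $X_{m+1}=\mathsf M(1/m)X_m$ has a solution $X_m=\lambda_m(v+o(1))$ with $\lambda_{m+1}/\lambda_m\to\zeta$. It can be taken real if $\mathsf M,\zeta,v$ are real.*

*Proof.* An analytic change of basis $S(s)$ splits $\mathsf M(s)$ into a block of smaller modulus, a block of larger modulus, and scalar blocks. One scalar block is $\zeta(s)$, with $\zeta(0)=\zeta$. Put $\lambda_{m+1}=\zeta(1/m)\lambda_m$ and $X_m=\lambda_mS(1/m)Y_m$. Then
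$$Y_{m+1}=(\Lambda_m+F_m)Y_m,\qquad\|F_m\|=O(m^{-2}),$$
where $\Lambda_m$ is block diagonal and fixes $Y^\star=S(0)^{-1}v$. By moving second-order terms into $F_m$, we may assume that each scalar block has modulus exactly $1+c/m$ for its own real constant $c$.

In a suitable norm, the space therefore splits into two parts, with projections $\Pi_1,\Pi_2$. On the first, the $\Lambda_m$ are contractions whose products tend to zero. On the second, $\|\Lambda_m^{-1}\|\le1$. For large $m_0$, the right side of
$$Y_m=Y^\star+\sum_{m_0\le j<m}\Lambda_{m-1}\cdots\Lambda_{j+1}\Pi_1F_jY_j-\sum_{j\ge m}\Lambda_m^{-1}\cdots\Lambda_j^{-1}\Pi_2F_jY_j$$
is a contraction on bounded sequences. Its fixed point solves the recursion and tends to $Y^\star$ by dominated convergence. In the real case, take real parts. ∎

Next we construct a bounded run in which (1c) is strict. Number the fitting calls $t=1,2,\dots$, with queries $Q_t$ and answers $B_t$. For AGBM, the two calls of iteration $0$ coincide and count as one.

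**Lemma C.2.** *For either method and all small $\eta$, there is a run in $\mathbb R^4$ with $H=\mu I$ whose answers are bounded, satisfy (1a), and obey*
$$|B_t|>\Theta|Q_t|,\qquad|\langle Q_t,B_s\rangle|<|B_t||B_s|\quad(s\ne t). \tag{7}$$

*Proof.* Choose a finite symmetric set $F$ of unit vectors whose MCA exceeds $\Theta$ and is large enough for part (i) of the relevant theorem. Choose $r_0\neq0$ parallel to no element of $F$. We will set $B_t=\langle Q_t,u_t\rangle u_t$ for unit vectors $u_t$.

*Step 1: Linear forms.* Each query is a fixed linear form in $r_0$ and the earlier answers. By Algorithm 1, its coefficient on $r_0$ is positive and its other coefficients are nonpositive.

No two of these forms are proportional. The queries of iteration $m\ge1$ involve $b_{m-1}$, and no earlier query does. For $m\ge2$, the forms $r_m$ and $c_m$ have equal coefficients on $b_{m-1}$ but different ones on $r_0$. Finally, $r_1=r_0-O(\eta)b_0$, whereas $c_1-r_1=\frac23(r_0-b_0)$.

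*Step 2: General position.* For almost every choice of the $u_t$, we claim that:

- $Q_t$ is parallel to no element of $F$, and $Q_t,B_t$ are independent;
- for $s<t$, either $Q_t,Q_s,B_s$ are independent, or $Q_t=\lambda Q_s-cB_s$ with $\lambda,c>0$.

Each independence condition asks that a Gram determinant be nonzero. This determinant is analytic on a product of spheres, so one example suffices. For the first claim, make all earlier answers zero.

For the second claim, if the three forms are dependent, Step 1 gives the stated alternative. Otherwise, select three variables on which they have a nonzero minor, and make all other answers zero. Successively choose the selected answers so that, together with $r_0$, they are independent. This is possible in $\mathbb R^4$, since each query is then nonzero and its answer can lie on any line not orthogonal to it.

*Step 3: Selection.* Draw $u_t$ uniformly from the open set of unit vectors satisfying
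$$\langle Q_t,u_t\rangle>|\langle Q_t,u\rangle|\quad\text{for }u\in F\cup\{u_s:s<t\},\qquad|\langle Q_s,u_t\rangle|<\langle Q_s,u_s\rangle\quad\text{for }s<t.$$
These draws have densities, so Step 2 applies almost surely. It remains to show that the set is nonempty.

Let $u$ maximize $\langle Q_t,\cdot\rangle$ over $F\cup\{\pm u_s:s<t\}$. If $u\in F$, move it slightly toward $Q_t$. Otherwise $u=\pm u_s$, and all constraints from earlier calls except call $s$ are strict at $u$. It suffices to move $u_s$ slightly so that its correlation with $Q_s$ falls and its correlation with $\pm Q_t$ rises. There are three cases.

- If $Q_t,Q_s,u_s$ are independent, a tangent direction does this to first order.
- If $Q_t=\lambda Q_s-cB_s$ and the sign is negative, move directly away from $Q_s$.
- If $Q_t=\lambda Q_s-cB_s$ and the sign is positive, first move while keeping the correlation with $Q_s$ fixed. This lowers the correlation with $B_s$ and so raises that with $Q_t$. Then make a much smaller move away from $Q_s$.

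The resulting run satisfies (7), and it satisfies (1b) with the MCA of $F$. It is bounded by Appendix A or B. ∎

We now join a seed to this run.

**Lemma C.3.** *Suppose $\eta$ is small and a seed exists in dimension $k$. Then there are a weighted least-squares problem and a symmetric class with MCA at least $\Theta$ on which Algorithm 1 has unique best fits and diverges geometrically. Its dimension is $k+7$ for VAGBM and $k+9$ for AGBM. All added coordinates have weight $\mu$.*

*Proof.* *Step 1: Reaching the seed.* In the seed's space, start with $r_0=0$ and give zero answers before iteration $T$. For large $T$, the answers in iterations $T$ and $T+1$ can produce any state at iteration $T+2$. By continuity, it suffices to check this in the limit recursion. For VAGBM,
$$d_{T+2}=\eta\gamma(b_T+b_{T+1}),\qquad r_{T+2}=-\eta H\big((1+2\gamma)b_T+(1+\gamma)b_{T+1}\big),$$
and this map is invertible. For AGBM, $b_T$ controls $d_{T+2}+\eta\gamma e_{T+1}=\eta\gamma r_{T+1}$. Then $p_{T+1}$ controls $e_{T+1}$, and $b_{T+1}$ controls $r_{T+2}$.

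Use these two or four *launch calls* to reach the seed, and follow the seed afterward.

*Step 2: Restoring (1a).* Add one coordinate for each launch call. In that coordinate, the answer is $1$ at its own call and $0$ at all others. The query at its own call is a positive multiple of its initial residual. We can therefore choose that residual so that (1a) holds at the call. Queries in these coordinates grow at most polynomially.

The resulting run $(Q'_t,B'_t)$ has the standard initialization and satisfies (1a) throughout. It satisfies $|B'_t|>\Theta|Q'_t|$ for all large $t$. At every non-launch call, $B'_t\in\mathcal B'$ and
$$|\langle Q'_t,b\rangle|\le|B'_t||b|\qquad(b\in\mathcal B'). \tag{8}$$
Before the launch, both sides of (8) are zero.

*Step 3: Direct sum.* Using the run of Lemma C.2, put
$$\tilde Q_t=(Q_t,\epsilon Q'_t),\qquad\tilde B_t=(B_t,\epsilon B'_t).$$
This is a run satisfying (1a). We show that it satisfies (7) for small $\epsilon>0$.

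The cosine inequality holds for all large $t$, because it holds in both summands. For the remaining $t$, it holds when $\epsilon$ is small.

For distinct non-launch calls $s,t$, (8) and Cauchy–Schwarz give
$$|\langle\tilde Q_t,\tilde B_s\rangle|<|B_t||B_s|+\epsilon^2|B'_t||B'_s|\le|\tilde B_t||\tilde B_s|.$$

Now let $t$ be a launch call and let $s$ be large. For a constant $C$, both $|\langle\tilde Q_t,\tilde B_s\rangle|$ and $|\langle\tilde Q_s,\tilde B_t\rangle|$ are at most $|B_t||B_s|+C\epsilon^2|B'_s|$. Squaring shows that this is less than $|B_t||\tilde B_s|$ whenever
$$2C|B_t|\frac{|B_s|}{|B'_s|}+C^2\epsilon^2<|B_t|^2 .$$
Since $|B_s|/|B'_s|\to0$, this holds for all small $\epsilon$ and all $s$ beyond an index independent of $\epsilon$. Finitely many pairs remain, and each is strict at $\epsilon=0$.

*Step 4: The class.* Add a final coordinate with zero residual, and let $\Pi$ delete that coordinate. Let $\mathcal B$ consist of all multiples of the vectors in
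$$\overline{\{\pm\tilde B_t/|\tilde B_t|:t\ge1\}}\ \cup\ \{u:|u|=1,\ |\Pi u|\le\Theta\}.$$
Given a unit vector $(x,x_n)$, one of the learners $(\Theta x,\pm\sqrt{1-\Theta^2|x|^2})$ has correlation at least $\Theta|x|^2+x_n^2\ge\Theta$ with it. So the MCA is at least $\Theta$.

By (7), the other answers and the second set of learners fit $\tilde Q_t$ strictly worse than $\tilde B_t$ does. The limit points of the normalized answers lie in $\mathcal B'$. By (8), their correlation with a non-launch query is at most $\epsilon|B'_t|<|\tilde B_t|$. With a launch query, their correlation is $O(\epsilon)$, which is also less than $|\tilde B_t|$.

Thus $\tilde B_t$ is the unique best fit at every call, and Algorithm 1 follows this run. The pseudo-residual at $f^{m+1}$ is $r_m-\eta Hb_m$. Its norm is at least $(1-\eta\sigma)|b_m|$, which grows geometrically. ∎

## D Proof of Theorem 4.1(ii)

Consider the limit recursion of VAGBM in a complex coordinate of weight $\lambda$. The answers $b_m=z^m$ admit the solution $r_m=\eta\lambda w(z)z^m$, where
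$$w(z)=-\frac{(1+\gamma)z-1}{(z-1)^2},\qquad w(e^{i\psi})=\frac{\gamma}{4\sin^2(\psi/2)}+\frac12+\frac i2\cot\frac\psi2 . \tag{9}$$
The contribution of frequency $\psi$ to the slack in (1c), at lag $k\in\mathbb Z$, is
$$G_k(\psi)=\operatorname{Re}\big[w(e^{i\psi})(1-e^{-ik\psi})\big].$$
This function is even in $\psi$ and nondecreasing in $\gamma$. It extends continuously to $G_k(0)=\gamma k^2/2-k$. For $k\ge0$, the formulas for the Fejér and Dirichlet kernels give
$$G_k(\psi)=\frac{\gamma k}2-\sum_{j=1}^k(1-\gamma(k-j))\cos j\psi . \tag{10}$$

The first lemma identifies the critical frequencies.

**Lemma D.1.** *Let $\gamma=2/N$ and $q=1+\gamma$. The polynomial*
$$\chi(z)=z^{N+2}-qz^{N+1}+qz-1$$
*has a triple root at $1$ and $N-1$ other simple roots on the unit circle. Let $S_k$ be the sum of $G_k(\arg z)$ over its roots, with multiplicity. Then $S_k=0$ for $0\le k\le N$, and $S_k>0$ for all other integers $k$.*

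*Proof.* Expanding the product verifies that
$$N\chi(z)=(z-1)^3\sum_{j=1}^Nj(N+1-j)z^{j-1}. \tag{11}$$
On the unit circle, $\chi(e^{i\psi})=0$ means $\sin\frac{(N+2)\psi}2=q\sin\frac{N\psi}2$. The difference of the two sides alternates in sign at $\psi=(2j+1)\pi/N$ for $0\le j<N$. This gives the $N-1$ other roots.

*Lags $0\le k\le N$.* By Newton's identities, the $j$-th powers of the roots sum to $q^j$ for $1\le j\le N$. Since $(N+2)\gamma/2=q$, (10) gives
$$S_k-S_{k-1}=q-q^k+\gamma\sum_{j=1}^{k-1}q^j=0\qquad(1\le k\le N).$$
Also $S_0=0$.

*Lags $N<k\le2N+1$.* As a function of $k$, $S_k$ is a quadratic polynomial plus a combination of powers of the other roots. Hence
$$S_{k+N+2}=qS_{k+N+1}-qS_{k+1}+S_k\qquad(k\in\mathbb Z).$$
By (9), $G_{-1}\equiv1+\gamma/2$. The recurrence therefore gives $S_{N+1+j}=q^jS_{-1}>0$ for $0\le j\le N$.

*Lags $k\ge2N+2$.* Write
$$S_k=\frac3Nk(k-N)+C_0-C_k,\qquad C_k=\sum_{z\ne1}\operatorname{Re}\big(w(z)z^{-k}\big),$$
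where the sum is over roots of $\chi$. By (9), $C_0>0$. By (11), a positive linear combination of $C_1,\dots,C_N$ vanishes, so one of these numbers is nonpositive. Since $C_k=C_0-\frac3Nk(N-k)$ for $0\le k\le N$, we get $|C_k|\le3N/4$ on that range.

At a root $z\ne1$, we have $1+z^{N+1}=-\gamma(1+z)/(z-q)$ and $|w(z)|=|z-q|/|z-1|^2$. Thus
$$|w(z)(1+z^{N+1})|\le\frac{2\gamma}{|z-1|^2}\le2\operatorname{Re}w(z).$$
It follows that $|C_k+C_{k-N-1}|\le2C_0$ for every $k$. With $j=\lfloor k/(N+1)\rfloor\ge2$, we obtain $|C_k|\le(2j+1)3N/4$ and
$$S_k\ge3N\Big[j(j-1)-\frac{2j+1}4\Big]>0 .$$

*Negative lags.* The sequence $S_{N-k}$ obeys the same recurrence as $S_k$ and agrees with it for $-1\le k\le N+1$. So the two sequences are equal. ∎

A small perturbation makes every inequality strict.

**Lemma D.2.** *Under the hypotheses of Theorem 4.1(ii), there are $J\le N/2+1$ distinct frequencies $\psi_j\in(0,\pi)$ and weights $\nu_j>0$ such that*
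$$\sum_{j=1}^J\nu_j<\kappa\tan^2\alpha,\qquad G_k(0)+\sum_{j=1}^J\nu_jG_k(\psi_j)>0\quad(k\ne0). \tag{12}$$

*Proof.* By monotonicity in $\gamma$, assume $\gamma=2/N$. Give weight $1/3$ to each root $z\ne1$, and merge conjugate roots. The total weight is $(N-1)/3$, and the second expression in (12) is $S_k/3$.

Under small perturbations, only finitely many lags need checking, because $G_k(0)\to\infty$ as $|k|\to\infty$ while the other terms stay bounded. Multiply the weights by $1+\delta$ for a small $\delta>0$. The expression becomes $(1+\delta)S_k/3-\delta G_k(0)$, which is positive except at $k=0,N$. To handle $k=N$, add a still smaller weight at $\pi/N$, where $G_N=2\operatorname{Re}w>0$. Finally, move the frequencies slightly so that they are distinct and lie in $(0,\pi)$. ∎

*Proof of Theorem 4.1(ii).* *Step 1: The class.* Work in $\mathbb C^{J+1}$, regarded as a real space. Give coordinate $0$ the weight $\lambda_0=\mu$, and the others the weight $\lambda_j=\sigma$. Define positive amplitudes by
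$$a_0^2=\Big(1+\sum_j\nu_j/\kappa\Big)^{-1}>\Theta^2,\qquad a_j^2=a_0^2\nu_j/\kappa .$$
Let $M$ be the integer nearest to $\pi/\sqrt{\eta\gamma\mu a_0^2}$, and let $\psi_0=\omega=\pi/M$. Round every other $\psi_j$ to the nearest odd multiple of $\omega$. The unit vectors
$$u_m=(a_je^{im\psi_j})_{j=0}^J$$
satisfy $u_{m+M}=-u_m$. Let $\mathcal B'$ consist of their real multiples. Define
$$\mathcal T(\zeta)=\frac\eta2\sum_{j=0}^J\lambda_ja_j^2\big[w(\zeta e^{i\psi_j})+w(\zeta e^{-i\psi_j})\big].$$

As $\eta\to0$, we have $\mathcal T(1)=\eta\mu a_0^2(\gamma/\omega^2+O(1))\to1$. Multiply all $\nu_j$ by a common factor $s$ and recompute the amplitudes, keeping the frequencies fixed. By the intermediate value theorem, some $s=1+o(1)$ gives $\mathcal T(1)=1$ exactly.

*Step 2: A periodic orbit.* The limit recursion has the solution
$$b_m=u_m,\qquad r_m=\big(\eta\lambda_jw(e^{i\psi_j})a_je^{im\psi_j}\big)_j .$$
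Put $\Gamma_k=\langle r_m,u_{m+k}\rangle$. Then $\Gamma_0=1$, $\Gamma_{k+M}=-\Gamma_k$, and
$$1-\Gamma_k=\eta\mu a_0^2\Big[G_k(\omega)+\sum_{j\ge1}\nu_jG_k(\psi_j)\Big].$$
For $|k|\le M/2$, (9) gives $G_k(\omega)\ge2\gamma k^2/\pi^2-|k|$. So the bracket is positive once $|k|$ exceeds a fixed constant. For the remaining nonzero $k$, it is positive by (12) when $\eta$ is small. Also $\Gamma_k\ge-O(\sqrt\eta)$ for $|k|\le M/2$, because $\cos k\omega\ge0$.

Hence $|\Gamma_k|<1$ unless $M$ divides $k$, and $u_m$ is the strict best fit to $r_m$. The cosine is $1/|r_m|=a_0+o(1)>\Theta$.

*Step 3: Its spectrum.* Prescribe $b_m=\langle r_m,u_m\rangle u_m$. In coordinates rotating with $u_m$, the state $(r_m,d_m)$ obeys a real linear recursion $X_{m+1}=\mathsf M(1/m)X_m$. By the determinant formula for rank-one updates, the characteristic polynomial of $\mathsf M(0)$ is
$$(1-\mathcal T(\zeta))\prod_{j,\pm}(\zeta e^{\pm i\psi_j}-1)^2 .$$
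The poles of $\mathcal T$ are distinct and exactly double. So the eigenvalues are the solutions of $\mathcal T(\zeta)=1$.

We claim that, for small $\eta$, the only solution on the unit circle is $\zeta=1$, and that it is simple. By (9),
$$\operatorname{Im}\mathcal T(e^{i\varphi})=\frac\eta4\sum_{j,\pm}\lambda_ja_j^2\cot\frac{\varphi\pm\psi_j}2 .$$
On $(-\omega,\omega)$, this has a strictly negative derivative and vanishes at $0$. Fix a sufficiently small $\delta>0$, independent of $\eta$. For $\omega<|\varphi|\le\delta$, the two terms with $j=0$ have the same sign and dominate the rest. Within $\delta$ of any other pole, that pole's term dominates. At all remaining points, $\mathcal T=O(\eta)$. This proves the claim.

*Step 4: Growth.* Fix $\eta$. The value $\mathcal T(1)$ is a nonconstant ratio of affine functions of $s$, so its derivative in $s$ is nonzero. For $\rho>1$ close to $1$, we can therefore adjust $s$ so that $\mathcal T(\rho)=1$.

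By continuity, $\rho$ is a simple eigenvalue and the only one of its modulus. Its eigenvector still satisfies the finitely many strict inequalities of Step 2. For large $m$, so does the solution given by Lemma C.1. That solution is a seed in dimension $2J+2\le N+4$, and Lemma C.3 completes the proof. ∎

## E Proof of Theorem 4.2(ii)

Take $\mu=\sigma=1$. Since $\gamma>\gamma^\star$, we can choose $0<t<\tan\alpha$ with
$$k_0:=\frac1{1+t^2}-2\gamma t^2<0 .$$

*Step 1: The class.* Work in $\mathbb C^3=\mathbb R^6$. Let
$$u=(1,t,0),\qquad v=(1,0,2t),\qquad D=\operatorname{diag}(1,-1,-1),$$
and let $\mathcal B'$ be the union of the complex lines through $u,Du,v,Dv$. Prescribe $b_m$ to be the projection of $r_m$ on $\mathbb CD^mu$, and $p_m$ to be the projection of $c_m$ on $\mathbb CD^mv$. Then
$$X_m=(D^mr_m,D^md_m,D^me_{m-1})$$
obeys $X_{m+1}=\mathsf M(1/m)X_m$ for a real $9\times9$ matrix function $\mathsf M$.

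*Step 2: The spectrum.* In the limit recursion, the second coordinate of $d$ never changes, and the second coordinate of $e$ affects no other variable. These give two eigenvalues $-1$.

For the other seven variables, replace $d_m$ by $\hat a_m=(d_m+\eta\gamma e_{m-1})/\sqrt\eta$ in coordinates $1$ and $3$. In those coordinates,
$$\hat a_{m+1}=\hat a_m+\gamma\sqrt\eta\,r_m,\qquad r_{m+1}=r_m-\sqrt\eta\,\hat a_{m+1}-\eta(b_m-\gamma e_m). \tag{13}$$
Up to $O(\eta)$, the matrix is block triangular with four diagonal blocks:

- the matrix $\begin{pmatrix}1&-\sqrt\eta\\ \gamma\sqrt\eta&1\end{pmatrix}$;
- its negative;
- the scalar $-1$;
- an error block with eigenvalues $0$ and $(4t^2-1)/(4t^2+1)$.

The first three blocks can be diagonalized in a basis independent of $\eta$. Their spectra stay separated from that of the error block, which lies inside the unit disc. So the remaining five eigenvalues are
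$$1\pm i\sqrt{\eta\gamma}+O(\eta),\qquad-1\pm i\sqrt{\eta\gamma}+O(\eta),\qquad-1+O(\eta).$$
In particular, for small $\eta$, every eigenvalue of modulus greater than one is simple.

*Step 3: Growth.* Let $z=1+i\sqrt{\eta\gamma}+O(\eta)$ be the first of these eigenvalues. As $\eta\to0$, every limit of its normalized eigenvector is a fixed vector of the system with $\eta=0$. For such a vector, $r$ and $\hat a$ lie along the first axis, and $e$ is determined by $r$. By (13), the first coordinate of $\hat a$ is a bounded multiple of that of $r$. We may therefore scale the first coordinate of $r$ to be $1$.

Solving for the fixed error vector shows that, at iteration $0$ of this eigensolution, the limits are
$$r=(1,0,0),\quad b=\frac{u}{1+t^2},\quad c=(1+2t^2,0,t),\quad p=v,\quad e=(2t^2,0,-t). \tag{14}$$
The first coordinate of (13) now gives
$$(z-1)^2+\eta\gamma z+\eta(k_0+o(1))(z-1)=0 .$$
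Without the $o(1)$ term, this quadratic has conjugate roots with product $1-\eta k_0$. That term moves the root by $o(\eta)$. Hence $|z|^2=1-\eta k_0+o(\eta)>1$.

*Step 4: The prescribed learners are best fits.* In (14), the vector $c$ has cosine $(1+t^2)^{-1/2}>\Theta$ with $v$, and a strictly smaller cosine with each of the other three lines. The vector $r$ has that same cosine with $u$ and $Du$, and a strictly smaller one with $v$ and $Dv$. These strict comparisons persist for small $\eta$.

It remains to break the tie between $u$ and $Du$. The second coordinates satisfy $zr^{(2)}=-(r^{(2)}-\eta b^{(2)})$, so
$$r^{(2)}=\frac{\eta b^{(2)}}{1+z}=\eta\Big(\frac{t}{2(1+t^2)}+o(1)\Big).$$
Its real part is positive, and therefore $u$ fits strictly better than $Du$.

All these comparisons are invariant under complex scaling. For large $m$, they therefore hold along the solution given by Lemma C.1. That solution is a seed in dimension $6$, and Lemma C.3 gives a divergent least-squares problem with $n=15$. ∎
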